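# Short Proofs for Uniform Inductive Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Osherson, Stob and Weinstein studied recursive operators that improve inductive inference machines, where success means convergence to a program for an infinite part of the target function. We give short, self-contained proofs of their central results on rigorous machines, those whose conjectures are never contained in the data. (a) Any rigorously identifiable class can be uniformly added to the scope of a rigorous machine. (b) For probabilistically rigorous machines, success on one sequence of coin tosses can be uniformly turned into certain success. (c) The self-indexing functions cannot be uniformly added to the scopes of rigorous machines. We obtain (c) already for machines that conjecture only total programs and identify at most one function. The original bound was two, and one is optimal.

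## 1 Introduction

An improvement operator is a fixed algorithm that consults a scientist and thereby acts as a new, more competent one. Osherson, Stob & Weinstein (1989), henceforth OSW, asked which classes of scientists admit such an operator. Their central finding concerns "rigorous" scientists, whose conjectures always assert something not contained in the data. No single statement in their report is labelled the main theorem. The finding consists of three propositions, cited here by their original numbers, and we prove all three.

- **OSW 29.** If some rigorous scientist identifies $G$, then one operator adds $G$ to the scope of every rigorous scientist.
- **OSW 59.** One operator turns every probabilistically rigorous scientist into a rigorous deterministic one. The latter identifies each function that the former identifies on at least one sequence of tosses.
- **OSW 34.** No operator adds the identifiable class of self-indexing functions to the scope of every rigorous scientist, even among scientists that identify at most two functions.

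We know of no later proofs of these propositions, so our comparisons are with the originals.

The largest saving is in OSW 34, which has the longest proof in the report. That proof builds a function and a scientist together, in two alternating kinds of stages, and closes with Smullyan's double recursion theorem. We observe that the scientist can be written down in advance, by the one-line formula (12). It ignores its data and reports the 1's that a given program has printed so far. What remains is a single repeated search and the ordinary recursion theorem, and the conclusion is stronger.

OSW prove the two positive results by separate constructions. One puts scientists into a form that signals failure and then compares the times of their latest signals. The other tracks convergence points along the branches of the tree of tosses. Here both results follow from one short lemma, which pools the current conjectures and forgets which scientist or branch produced them.

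The underlying techniques are classical. Lemma (9) uses identification by enumeration (Gold, 1967) on a list with repetitions, the "bumping pointer" of Kelly (1996). The search in Lemma (11) comes from the standard proof of the non-union theorem for behaviorally correct inference, a theorem that goes back to Barzdins (1974). (See Case & Smith (1983), and Balbach (2020) for a machine-checked version of that proof.) OSW base their positive results on work of Minicozzi (see Blum & Blum, 1975) and Pitt (1985). (For later work on effective unions under the standard criterion of success, see Jain, Kötzing & Stephan (2012).)

Sections 2–4 recall the definitions. Section 5 treats scope improvement and its limits, and Section 6 treats probability improvement. Section 7 derives the companion results on nonrigorous scientists. Only textbook recursion theory is assumed.

## 2 The paradigm

### 2.1 Preliminaries

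Functions are sets of pairs. Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions on the natural numbers $N$, and let $\mathcal T$ be the class of total ones. Write $\varphi_{i,n}$ for the finite part of $\varphi_i$ obtained by running program $i$ for $n$ steps on each argument $x\le n$. For finite $D\subseteq N$, let $ix(D)$ be an index, computed from the set $D$, for the characteristic function of $D$. Put $z=ix(\emptyset)$.

For $f\in\mathcal T$, let $f[n]$ be the sequence $(0,f(0)),\ldots,(n,f(n))$, and let $Seq$ be the set of all such sequences. The length of $\sigma\in Seq$ is $lh(\sigma)$. We also treat $\sigma$ as a finite function, or as the string of its values. A *scientist* is a partial recursive function from $Seq$ to $N$, and $\mathcal{SCI}$ is the class of scientists.

### 2.2 Criterion of success

(1) DEFINITION: A function $\theta$ *identifies* $f\in\mathcal T$ if $\theta(f[n])$ is defined for all $n$ and, for all large $n$, equals one fixed index for an infinite subset of $f$. The *scope* $Sc[\theta]$ is the set of $f\in\mathcal T$ that $\theta$ identifies. A class is *identifiable* if it is contained in the scope of some scientist.

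### 2.3 Two subsets of $\mathcal T$

(2) DEFINITION:

(a) $Z$ is the class of total $\{0,1\}$-valued functions that take the value 1 only finitely often.

(b) $SI$, the class of *self-indexing* functions, consists of the $\{0,1\}$-valued $f\in\mathcal T$ such that $f=\varphi_y$ for the least $y$ with $f(y)=1$.

The scientist $\Gamma(\sigma)=ix(\{x\mid (x,1)\in\sigma\})$ has scope $Z$. The class $SI$ is identified by conjecturing the position of the first 1, and $z$ until a 1 appears.

(3) LEMMA: (Kleene's Recursion Theorem) Every total recursive $h$ has a $y$ with $\varphi_y=\varphi_{h(y)}$.

PROOF: Rogers (1967, Theorem 11-I). ■

## 3 Rigorous scientists

(4) DEFINITION: Call an index $e$ *bold on* $\sigma$ if $\varphi_e\not\subseteq\sigma$. Let $\theta$ be a total scientist.

(a) $\theta$ is *rigorous* if $\theta(\sigma)$ is bold on $\sigma$ for every $\sigma$. These scientists form the class $\mathcal{RIG}$. A subset of the scope of one of them is *rigorously identifiable*.

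(b) (Case & Ngo-Manguelle, 1979) $\theta$ is *popperian* if $\varphi_{\theta(\sigma)}$ is total for every $\sigma$. These scientists form the class $POP$.

An index for a total function is bold on every $\sigma$, so $POP\subseteq\mathcal{RIG}$.

## 4 Improvement operators

An *improvement operator* is a recursive operator (Rogers, 1967, Section 9.8). This is a map $J$ from partial functions to partial functions, given by a recursively enumerable set of rules "if $D\subseteq\theta$ then $J(\theta)(\sigma)=e$", with $D$ finite. Two immediate consequences are used.

(5) PROPERTY: An algorithm that works on input $\sigma$ by requesting values of $\theta$, and diverges if a requested value is undefined, determines an improvement operator. (Each halting computation supplies a rule.)

(6) PROPERTY: Each improvement operator $J$ has a total recursive $\delta$ with $J(\varphi_i)=\varphi_{\delta(i)}$ for all $i$. (Enumerate $\varphi_i$ and apply the rules.)

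## 5 Scope improvement

### 5.1 Definition of scope improvement

(7) DEFINITION: Let $G\subseteq\mathcal T$. A class $\Sigma\subseteq\mathcal{SCI}$ is *$G$-improvable* if some improvement operator $J$ satisfies $G\cup Sc[\theta]\subseteq Sc[J(\theta)]$ for all $\theta\in\Sigma$.

### 5.2 Scope improvement of $\mathcal{RIG}$

The first proposition is OSW 29, with the addition that rigor is preserved.

(8) PROPOSITION: If $G$ is rigorously identifiable, then $\mathcal{RIG}$ is $G$-improvable, by an operator that maps $\mathcal{RIG}$ into $\mathcal{RIG}$.

The following lemma serves for Section 6 as well.

(9) LEMMA: There is an algorithm $M$ with the following property. Let $S$ be an oracle that returns, for each $\sigma\in Seq$, a finite set $S(\sigma)$ of indices bold on $\sigma$. Then:

(a) for every $\sigma$, $M^S(\sigma)$ is defined and bold on $\sigma$; and

(b) $M^S$ identifies $f\in\mathcal T$ whenever some one index $e$ with $\varphi_e\subseteq f$ lies in $S(f[n])$ for all large $n$.

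PROOF OF LEMMA (9): Say that $i$ *passes at* $f[n]$ if $i\in S(f[n])$ and $\varphi_{i,n}\subseteq f[n]$. This can be decided from $f[n]$ using $S$. Place a pointer at the start of the list
$$0,\ \ 0,1,\ \ 0,1,2,\ \ \ldots,$$
in which every number occurs infinitely often. On $f[0],f[1],\ldots$ in turn, $M$ obeys one rule:

> If the index under the pointer passes, conjecture it. Otherwise conjecture $z$ and advance the pointer one place.

The conjecture on $\sigma$ lies in $S(\sigma)\cup\{z\}$, which gives (a).

In (b), the index $e$ passes at every step from some step on. The pointer can then never get beyond the next occurrence of $e$, so it comes to rest on some index $i$. For all large $n$, this $i$ passes at $f[n]$ and is conjectured there. Thus, for all large $n$,
$$\varphi_{i,n}\subseteq f[n]\qquad\text{and}\qquad\varphi_i\not\subseteq f[n].$$
The first condition gives $\varphi_i\subseteq f$. The second then shows that $\varphi_i$ is infinite. ■

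PROOF OF PROPOSITION (8): Fix $\Omega\in\mathcal{RIG}$ with $G\subseteq Sc[\Omega]$, and put
$$J(\theta)=M^S,\qquad\text{where } S(\sigma)=\{\theta(\sigma),\Omega(\sigma)\}.$$
By (5), $J$ is an improvement operator. If $\theta\in\mathcal{RIG}$, both members of $S(\sigma)$ are bold on $\sigma$, so $J(\theta)\in\mathcal{RIG}$ by (9)a. If $\theta$ or $\Omega$ identifies $f$, its final conjecture serves as $e$ in (9)b. ■

### 5.3 Limits on scope improvement within $\mathcal{RIG}$

Since $POP\subseteq\mathcal{RIG}$, the next proposition implies OSW 34. It also covers the extension, noted in Section 7.2 of OSW, to procedures that may read the scientist's program.

(10) PROPOSITION: The class $\Sigma=\{\theta\in POP\mid Sc[\theta]\text{ has at most one member}\}$ is not $SI$-improvable. Indeed, there is no partial recursive $\delta$ such that, whenever $\varphi_i\in\Sigma$, $\delta(i)$ is defined and $SI\cup Sc[\varphi_i]\subseteq Sc[\varphi_{\delta(i)}]$.

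Let $\chi_y$ denote the total characteristic function of the set $\{x\mid\varphi_y(x)=1\}$.

(11) LEMMA: Let $\Psi_y(\sigma)$ be a partial recursive function of $y$ and $\sigma$. Then for some $y$:

(a) $\chi_y\in Z$ or $\chi_y=\varphi_y\in SI$; and

(b) $\Psi_y$ does not identify $\chi_y$.

PROOF OF LEMMA (11): Given $y$, define a finite or infinite chain of binary strings $\sigma_0\subset\sigma_1\subset\cdots$, starting with $\sigma_0=0^y1$. Given $\sigma_k$, let $f_k=\sigma_k0^\infty$, and search by dovetailing for $n$ and $x$ such that
$$lh(\sigma_k)\le n<x\qquad\text{and}\qquad\varphi_{\Psi_y(f_k[n])}(x)=0.$$
If a pair is found, let $\sigma_{k+1}$ be $f_k[x-1]$ followed by $(x,1)$. The union of the chain is a partial recursive function, with an index computable from $y$. By (3), fix $y$ for which this union is $\varphi_y$.

*Case 1: the chain ends at $\sigma_k$.* Then $\chi_y=f_k\in Z$. If $\Psi_y$ identified $f_k$, its final conjecture would give the value 0 at arbitrarily large arguments, and the search would have succeeded.

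*Case 2: the chain is infinite.* Then $\varphi_y$ is total and $\{0,1\}$-valued, with its first 1 at $y$. So $\chi_y=\varphi_y\in SI$. The pair found at step $k$ satisfies $n>k$, $\chi_y[n]=f_k[n]$ and $\chi_y(x)=1$, so the conjecture $\Psi_y(\chi_y[n])$ gives the wrong value at $x$. Thus $\Psi_y$ makes a false conjecture on $\chi_y[n]$ for infinitely many $n$. ■

PROOF OF PROPOSITION (10): Define

(12) $\qquad\theta_y(\sigma)=ix(\{x\mid\varphi_{y,\,lh(\sigma)}(x)=1\}).$

The scientist $\theta_y$ conjectures only total functions, and it issues the same sequence of conjectures on every $f$. Hence it identifies at most one function, so $\theta_y\in\Sigma$. If $\chi_y\in Z$, the set in (12) is eventually $\{x\mid\varphi_y(x)=1\}$, so $\theta_y$ identifies $\chi_y$.

Suppose $\delta$ existed. Take a total recursive $h$ with $\varphi_{h(y)}=\theta_y$, and put $\Psi_y=\varphi_{\delta(h(y))}$. Then $\Psi_y$ identifies $\chi_y$ whenever $\chi_y\in Z\cup SI$, contrary to (11). By (6), no improvement operator works either. ■

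The bound of one function is optimal. The scientists with empty scope are $SI$-improved by a constant operator whose value identifies $SI$.

## 6 Probability improvement

### 6.1 Probabilistic identification and rigor

Fix a recursive pairing bijection $\langle\cdot,\cdot\rangle$. For $\sigma\in Seq$ and a binary string $\alpha$ of the same length, let $\sigma\otimes\alpha\in Seq$ have the value $\langle\sigma(x),\alpha(x)\rangle$ at each $x<lh(\sigma)$. A *coin* is an infinite binary sequence $c$, and $c[n]$ consists of its first $n+1$ terms.

(13) DEFINITION: Let $\theta\in\mathcal{SCI}$.

(a) $\theta$ *identifies $f\in\mathcal T$ in the presence of* $c$ if $\theta(f[n]\otimes c[n])$ is defined for all $n$ and, for all large $n$, equals one fixed index for an infinite subset of $f$.

(b) $Sc_p[\theta]$ is the set of $f\in\mathcal T$ for which the (Borel) set of such $c$ has fair-coin measure at least $p$.

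(c) $\theta$ is *probabilistically rigorous*, written $\theta\in PRIG$, if $\theta(\sigma\otimes\alpha)$ is defined and bold on $\sigma$ for all $\sigma$ and $\alpha$ of equal length.

(d) $\Sigma\subseteq\mathcal{SCI}$ is *$p$-improvable* if some improvement operator $J$ satisfies $Sc_p[\theta]\subseteq Sc[J(\theta)]$ for all $\theta\in\Sigma$.

### 6.2 Probability improvement in $PRIG$

The next two statements are OSW 59 and its corollary, OSW 62.

(14) PROPOSITION: Some improvement operator $J$ has both of the following properties for every $\theta\in PRIG$:

(a) $J(\theta)\in\mathcal{RIG}$; and

(b) $J(\theta)$ identifies every $f\in\mathcal T$ that $\theta$ identifies in the presence of at least one coin.

PROOF: With $M$ as in (9), put
$$J(\theta)=M^S,\qquad\text{where } S(\sigma)=\{\theta(\sigma\otimes\alpha)\mid\alpha\in\{0,1\}^{lh(\sigma)}\}.$$
By (5), $J$ is an improvement operator. If $\theta\in PRIG$, every member of $S(\sigma)$ is bold on $\sigma$, so (9)a gives (a). If $\theta$ identifies $f$ in the presence of $c$, its final conjecture along $c$ serves as $e$ in (9)b. ■

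A set of positive measure is nonempty, so:

(15) COROLLARY: $PRIG$ is $p$-improvable for every $p>0$, by one operator independent of $p$.

## 7 Related topics

OSW contrast their positive results with two failures of improvement for scientists that need not be rigorous (OSW 28 and 58). Both follow from Lemma (11). The first was stated for the eventually constant $\{0,1\}$-valued functions. That class contains $Z$, so (a) below implies it.

(16) PROPOSITION:

(a) $\{\theta\in\mathcal{SCI}\mid Sc[\theta]\text{ has at most one member}\}$ is not $Z$-improvable.

(b) $\{\theta\in\mathcal{SCI}\mid Sc_{1/2}[\theta]\text{ is identifiable}\}$ is not $\frac12$-improvable.

PROOF: The witnesses are essentially those of OSW. Let $d(y)$ be an index, computed from $y$, for the restriction of $\varphi_y$ to the largest initial segment of $N$ contained in its domain. The constant scientist with value $d(y)$ has scope $F_y=\{\varphi_y\}\cap\mathcal T$.

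For (a), let $\eta_y$ be this scientist.

For (b), let $\eta_y(\sigma\otimes\alpha)$ be $d(y)$ if $\alpha$ begins with 1, and $\Gamma(\sigma)$ otherwise. On inputs not of this form let its value be $z$. Then $Sc_{1/2}[\eta_y]=Z\cup F_y$. This class is identifiable, by (8) applied to $\Gamma$ with $G=F_y$. (A constant popperian scientist identifies $F_y$.)

In either case, an operator $J$ making the stated improvement would give scientists $\Psi_y=J(\eta_y)$ with $Z\cup F_y\subseteq Sc[\Psi_y]$ for all $y$. By (6), Lemma (11) applies to them. It yields a $y$ with $\chi_y\in Z\cup F_y$ and $\chi_y\notin Sc[\Psi_y]$, a contradiction. ■

## 8 Concluding remarks

The proofs locate the role of rigor. It ensures that a conjecture which is offered at every late stage, and is never refuted, has an infinite domain. The source of the offers is irrelevant, so two scientists and a tree of coin tosses are handled alike.

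The obstacle in Proposition (10) is already present for scientists that use nothing but the length of their input. That proposition also holds under the standard criterion, which demands convergence to a program for all of $f$. A popperian scientist has the same scope under both criteria, and standard success implies success in the sense of (1). Our positive results are claimed only for criterion (1), as in OSW.
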